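\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\iri}{\operatorname{iri}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Closed Domains and Lipschitz Continuity of\\ Generalized Polyhedral Convex Multifunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
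Luan, Nam, and Yen gave a sufficient condition for the domain of a generalized polyhedral convex multifunction between locally convex spaces to be a generalized polyhedral convex set. We give a condition that is necessary and sufficient in all such spaces, and we also characterize Lipschitz continuity on the domain. In Fr\'echet spaces the two properties turn out to be equivalent. We then prove two converse theorems, which show that polyhedrality itself is forced by these conclusions. A closed convex subset of a Fr\'echet space is generalized polyhedral if and only if its sections by parallel lines are Lipschitz in every direction. A closed convex cone in such a space is generalized polyhedral if and only if its sums with lines and its images in the plane are closed. These results extend theorems of Walkup and Wets and of Mirkil to infinite dimensions.
\end{abstract}

\section{Introduction}

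Two facts about convex polyhedra underlie much of parametric linear programming. The first, which goes back to Fourier's elimination method, is that a projection of a polyhedron is a polyhedron. The second, a consequence of Hoffman's error bound \cite{Hoffman}, is that parallel sections of a polyhedron vary in a Lipschitz way. In finite dimensions both facts have converses. Mirkil \cite{Mirkil} showed that a closed convex cone with closed two-dimensional projections is polyhedral (see also Klee \cite{Klee}), and Walkup and Wets \cite{WW} characterized polyhedra by the Lipschitz behavior of their sections.

\medskip
Infinite-dimensional problems usually contain an operator equation besides finitely many inequalities, which led Bonnans and Shapiro \cite{BS} to \emph{generalized polyhedral convex sets}. Let the graph of a multifunction $F\colon X\rightrightarrows Y$ be defined by an equation $A_1(x)+A_2(y)=z$ and finitely many linear inequalities. By \cite[Theorem~2.207]{BS}, if the spaces are Banach and $A_2$ has closed range, then $\dom F$ is generalized polyhedral convex and $F$ is Lipschitz on it. The proof rests on Ioffe's extension \cite{Ioffe} of Hoffman's bound and was refined by Lim, Tuan, and Yen \cite[Theorem~3.1]{LTY}.

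Weak and weak$^*$ topologies require the setting of locally convex spaces. There, Luan, Yao, and Yen \cite{LYY} proved that the closure of a linear image of a generalized polyhedral convex set is again such a set, so the difficulty is to decide when $\dom F$ is closed. The most general result known to us is due to Luan, Nam, and Yen \cite[Theorem~3.1]{LNY}: it suffices that $A_2$ map closed finite-codimensional subspaces to closed subspaces. Under the same assumption they obtained a formula for the relative interior of the graph \cite[Theorem~5.3]{LNY}. They did not treat the Lipschitz part of the Bonnans--Shapiro theorem.

\medskip
We improve their domain theorem in three ways. First, Theorem~\ref{main} replaces its assumption by a necessary and sufficient condition, valid in all locally convex Hausdorff spaces. The condition covers multifunctions for which no description of the graph satisfies the assumption of \cite{LNY}, and it is also exactly what the relative interior formula requires. Second, Theorem~\ref{lip} characterizes Lipschitz continuity in the same generality. In Fr\'echet spaces, closedness of the domain, Lipschitz continuity, and inner semicontinuity at a single point are all equivalent to closedness of $A_1^{-1}(A_2(Y))$ (Theorem~\ref{frechet}). Third, Theorems~\ref{ww} and~\ref{mirkil} extend the Walkup--Wets and Mirkil characterizations to Fr\'echet spaces. As a result, the domain theorem holds for no larger class of closed convex constraint cones (Corollary~\ref{maximal}).

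The earlier work closest to the third part consists of the characterizations of generalized polyhedra by the finiteness of the set of faces, for sets with nonempty relative interior \cite{LYY}, and by the absence of infinite ``hidden'' sets, due to Banakh and Hetman \cite{BH}. Also related is Lindenstrauss's theorem \cite{Lind} that every infinite-dimensional Banach space has a two-dimensional quotient whose ball is not a polygon. Our strategy of first producing a relative interior point has precedents in \cite{BH} and in the theory of infinite-dimensional polytopes \cite{FLP,FV}.

\medskip
Section~2 collects definitions and quoted results. Domains and relative interiors are treated in Section~3, Lipschitz continuity and basic operations in Section~4, and the converse theorems in Section~5.

\medskip
Throughout, $X$, $Y$, $Z$ are real locally convex Hausdorff spaces, and all linear mappings called $A_1$, $A_2$, $T$ are continuous. We write $X^*$ for the dual, $T^*$ for the adjoint, and $M^\perp$ for the annihilator of a subspace $M$. The convex hull of $\Omega$ is $\conv\Omega$, and $\cone\Omega$ is the smallest convex cone containing $\Omega\cup\{0\}$. Standard theorems of functional analysis are used as stated in \cite{Rudin}.

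\section{Preliminaries}

A set is \emph{generalized polyhedral convex} if it is cut out of a closed affine subspace by finitely many closed half-spaces. A multifunction $F\colon X\rightrightarrows Y$ is \emph{generalized polyhedral convex} if its graph is. Equivalently,
\begin{equation}\label{graph}
\gph F=\big\{(x,y)\;\big|\;A_1(x)+A_2(y)=z,\ \ \langle x_i^*,x\rangle+\langle y_i^*,y\rangle\le\beta_i,\ i=1,\ldots,m\big\}
\end{equation}
for some $A_1\colon X\to Z$, $A_2\colon Y\to Z$, $z\in Z$, $x_i^*\in X^*$, $y_i^*\in Y^*$, and $\beta\in\R^m$ with $m\ge1$. Its domain is $\dom F=\{x\mid F(x)\ne\emptyset\}$. Following \cite{LNY}, we call $A_2$ \emph{closed under finite-codimensional subspaces} if $A_2(Y_0)$ is closed whenever $Y_0\subset Y$ is a closed subspace of finite codimension.

With \eqref{graph} we associate the mappings
\[
g(x,y)=\big(\langle x_i^*,x\rangle+\langle y_i^*,y\rangle\big)_{i=1}^m,\qquad B(y)=g(0,y)
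\]
and the linear subspaces
\[
L=\{(x,y)\mid A_1(x)+A_2(y)=0\},\qquad D=A_1^{-1}(A_2(Y)),\qquad N=\ker A_2 .
\]
The homogeneous equation defines a linear \emph{solution operator}
\[
R\colon D\to Y/N,\qquad R(x)=y+N\quad\text{for }(x,y)\in L .
\]
The graph of $R$ is closed in $X\times(Y/N)$, being the kernel of $(x,y+N)\mapsto A_1(x)+A_2(y)$. Identifying $(Y/N)^*$ with $N^\perp$, we put
\[
H=\{y^*\in N^\perp\mid y^*\circ R\text{ is continuous on }D\}.
\]
This is a linear subspace. By the Hahn--Banach theorem, it is the projection of $L^\perp$ to $Y^*$. Since $(A_2^*z^*)\circ R=-z^*\circ A_1$ on $D$, we have
\begin{equation}\label{H}
A_2^*(Z^*)\subset H\subset N^\perp .
\end{equation}

For a convex set $\Omega$, the \emph{relative interior} $\ri\Omega$ is the interior of $\Omega$ in its closed affine hull. The \emph{intrinsic relative interior} $\iri\Omega$ consists of the points $a\in\Omega$ for which $\cone(\Omega-a)$ is a linear subspace. We will use the following known results.

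\begin{Theorem}\label{known}
\begin{description}
\item{\rm (a)} {\rm (See \cite[Theorem~5.1]{LNY})} If $P$ is a nonempty generalized polyhedral convex set, then $\ri P=\iri P\neq\emptyset$.
\item{\rm (b)} {\rm (See \cite[Theorem~4.1]{LMN})} If $F\colon X\rightrightarrows Y$ has convex graph, then
$\iri(\gph F)=\{(x,y)\mid x\in\iri(\dom F),\ y\in\iri F(x)\}$.
\item{\rm (c)} {\rm (Hoffman \cite{Hoffman})} Let $E$ be a finite-dimensional space with a seminorm $q$, and let $B\colon E\to\R^m$ be linear. There is $c\ge0$ such that every solvable system $B(u)\le b$ has a solution with $q(u)\le c\max\{0,-b_1,\ldots,-b_m\}$.
\item{\rm (d)} {\rm (Mirkil \cite{Mirkil}; see also \cite{Klee})} A closed convex cone in a finite-dimensional space is polyhedral if its image under every linear mapping into $\R^2$ is closed.
\end{description}
\end{Theorem}

\section{Domains of Generalized Polyhedral Convex Multifunctions}

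This section determines when the domain of \eqref{graph} is generalized polyhedral convex. The equivalence of (a) and (b) below is known from \cite{LYY}; the criterion is (d). We eliminate $y$ algebraically, in the manner of Fourier and Farkas, and only afterwards ask which of the resulting functionals are continuous.

\begin{Theorem}\label{main}
Let $F$ be given by \eqref{graph}, with $\gph F\neq\emptyset$. The following are equivalent:
\begin{description}
\item{\rm (a)} $\dom F$ is a generalized polyhedral convex set.
\item{\rm (b)} $\dom F$ is closed.
\item{\rm (c)} $\ri(\dom F)\ne\emptyset$.
\item{\rm (d)} $D$ is closed and $\cone\{y_1^*,\ldots,y_m^*\}\cap N^\perp\subset H$.
\end{description}
In particular, these properties do not depend on $z$, $\beta$, or the $x_i^*$, as long as the graph is nonempty.
\end{Theorem}

\pf A translation of the graph changes only $z$ and $\beta$, so we may assume that $(0,0)\in\gph F$. Then $z=0$. The cone $B(N)+\R^m_+$ is polyhedral, and its dual cone is
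\[
\Lambda=\Big\{\lambda\in\R^m_+\;\Big|\;\sum_{i=1}^m\lambda_iy_i^*\in N^\perp\Big\}.
\]
Let $\lambda^1,\ldots,\lambda^r$ generate $\Lambda$, and put
\[
u_j^*=\sum_i\lambda_i^jx_i^*,\qquad v_j^*=\sum_i\lambda_i^jy_i^*,\qquad\gamma_j=\langle\lambda^j,\beta\rangle .
\]
The $v_j^*$ generate $\cone\{y_1^*,\ldots,y_m^*\}\cap N^\perp$. Define linear functionals on $D$ by
\begin{equation}\label{ell}
\ell_j(x)=\langle u_j^*,x\rangle+\langle v_j^*,R(x)\rangle,\qquad j=1,\ldots,r .
\end{equation}
Condition (d) says exactly that $D$ is closed and all the $\ell_j$ are continuous.

Clearly $\dom F\subset D$. Let $x\in D$ and choose $y$ with $(x,y)\in L$. Then $F(x)\ne\emptyset$ if and only if $\beta-g(x,y)\in B(N)+\R^m_+$, that is, if and only if $\langle\lambda^j,\beta-g(x,y)\rangle\ge0$ for all $j$. Since $\langle\lambda^j,g(x,y)\rangle=\ell_j(x)$, we obtain
\begin{equation}\label{domain}
\dom F=\{x\in D\mid \ell_j(x)\le\gamma_j,\ j=1,\ldots,r\}.
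\end{equation}
If (d) holds, the $\ell_j$ extend to elements of $X^*$, and (a) follows. Property (a) implies (b), and it implies (c) by Theorem~\ref{known}(a).

Now assume (b) or (c), and consider the subspace
\begin{equation}\label{S}
S=\{x\in D\mid\ell_1(x)=\cdots=\ell_r(x)=0\}.
\end{equation}
For each $a\in\dom F$, formula \eqref{domain} gives $a+S\subset\dom F$, and hence $a+\overline S\subset\overline{\dom F}$. We claim that $a+\overline S\subset\dom F$ for some $a\in\dom F$. Under (b), any $a$ will do. Under (c), take $a\in\ri(\dom F)$. For $v\in\overline S$, the point $a+v$ is the midpoint of $a$ and $a+2v\in\overline{\dom F}$, so it lies in $\dom F$.

By the claim, every $v\in\overline S$ belongs to $D$ and satisfies $\ell_j(a)+t\ell_j(v)\le\gamma_j$ for all $t\in\R$ and all $j$. Thus $v\in S$, and $S$ is closed. As $S$ has finite codimension in $D$, the subspace $D$ is closed \cite[Theorem~1.42]{Rudin}. Each $\ell_j$ factors through the finite-dimensional Hausdorff space $D/S$ and is therefore continuous. This proves (d).
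\epf

The next result recovers \cite[Theorem~3.1]{LNY}, which is the implication (a)$\Rightarrow$(c), and expresses its assumption in dual terms. The equality in (b) is the classical condition for $A_2$ to be weakly open onto its range.

\begin{Corollary}\label{uniform}
For $A_2\colon Y\to Z$, the following are equivalent:
\begin{description}
\item{\rm (a)} $A_2$ is closed under finite-codimensional subspaces.
\item{\rm (b)} $A_2(Y)$ is closed and $A_2^*(Z^*)=N^\perp$.
\item{\rm (c)} $\dom F$ is generalized polyhedral convex for every choice of $X$ and of the remaining data in \eqref{graph}.
\end{description}
\end{Corollary}

\pf Under (b), $D$ is closed and $H=N^\perp$ by \eqref{H}, so Theorem~\ref{main} gives (c). For the other implications, take $X=Z$, $A_1=-I$, and $z=0$. Then $D=A_2(Y)$ and $R(A_2(y))=y+N$. A closed finite-codimensional subspace $Y_0$ is defined by finitely many inequalities, and for these $\dom F=A_2(Y_0)$. Hence (c) implies (a).

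Assume (a) and let $y^*\in N^\perp$. With the inequalities $\pm\langle y^*,y\rangle\le0$, the domain $A_2(\ker y^*)$ is closed. By Theorem~\ref{main}, $A_2(Y)$ is closed and $y^*\circ R$ is continuous. An extension $z^*\in Z^*$ of this functional satisfies $A_2^*z^*=y^*$. This proves (b).
\epf

The criterion also settles the validity of the formula in \cite[Theorem~5.3]{LNY}.

\begin{Corollary}
Let $F$ be given by \eqref{graph}, with $\gph F\ne\emptyset$. The equality
\[
\ri(\gph F)=\{(x,y)\mid x\in\ri(\dom F),\ y\in\ri F(x)\}
\]
holds if and only if condition {\rm (d)} of Theorem~\ref{main} does.
\end{Corollary}

\pf The left-hand side is nonempty, so the equality implies $\ri(\dom F)\neq\emptyset$ and hence (d). Under (d), the graph, the domain, and the values of $F$ are generalized polyhedral convex, and parts (a) and (b) of Theorem~\ref{known} give the equality.
\epf

A graph has many descriptions, so one may ask: \emph{If $\dom F$ is closed, does some description satisfy the assumption of \cite{LNY}?} The answer is negative.

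\begin{Example}\label{ex1}{\rm
Let $X=Z$ be $\ell_1$ with the weak$^*$ topology $\sigma(\ell_1,c_0)$, and let $Y=\ell_1\times\R$ with the norm topology. For distinct $a,b\in\ell_\infty$, put
\[
F(x)=\{(u,t)\in Y\mid u-x=0,\ \ \langle a,u\rangle-t\le0,\ \ t-\langle b,u\rangle\le0\}.
\]
Here $D=X$, $N^\perp=\ell_\infty\times\{0\}$, and $H=c_0\times\{0\}$. The intersection in (d) is the ray through $(a-b,0)$. Thus $\dom F$ is generalized polyhedral convex exactly when $a-b\in c_0$. In particular, surjectivity of $A_2$ is not sufficient.

Let $a-b\in c_0$, and consider any description \eqref{graph} of $F$. Its subspace $L$ contains the span of the graph, which is $\{(x,x,t)\mid x\in\ell_1,\ t\in\R\}$. Hence $A_2^*(Z^*)\subset c_0\times\{0\}$. Moreover, $N\cap\ker B\subset F(0)=\{0\}$, so $N$ is finite-dimensional and $N^\perp$ has finite codimension in $\ell_\infty\times\R$. Therefore $A_2^*(Z^*)\ne N^\perp$. By Corollary~\ref{uniform}, $A_2$ is not closed under finite-codimensional subspaces.}
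\end{Example}

\section{Lipschitz Continuity and Basic Operations}

We turn to the second half of the Bonnans--Shapiro theorem. For a seminorm $q$ on $Y$, write $d_q(y,\Omega)=\inf_{w\in\Omega}q(y-w)$, and let $\hat q$ be the quotient seminorm on $Y/N$. We call $F$ \emph{Lipschitz on its domain} if for each continuous seminorm $q$ on $Y$ there is a continuous seminorm $p$ on $X$ such that
\begin{equation}\label{Lip}
d_q(y,F(x'))\le p(x'-x)\quad\text{for all }(x,y)\in\gph F,\ x'\in\dom F .
\end{equation}
In normed spaces this is Lipschitz continuity for the Hausdorff distance. We call $F$ \emph{inner semicontinuous} at $(x,y)\in\gph F$ if, for each such $q$, $d_q(y,F(x'))\to0$ as $x'\to x$ within $\dom F$.

The description \eqref{graph} is \emph{reduced} if $L$ is parallel to the affine hull of $\gph F$. A nonempty graph always has a reduced description. Indeed, move into the equation every inequality that is active on the whole graph; by averaging, the remaining ones are simultaneously strict at some point.

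\begin{Theorem}\label{lip}
Let $F$ be given by \eqref{graph}, with $\gph F\ne\emptyset$. If $R$ is continuous, then $F$ is Lipschitz on its domain, with $p$ in \eqref{Lip} independent of $z$ and $\beta$. Conversely, if the description is reduced and $F$ is Lipschitz on its domain, then $R$ is continuous.
\end{Theorem}

\pf Suppose that $R$ is continuous, and fix $q$. Put $q_1=q+\|B(\cdot)\|_\infty$. There is a continuous seminorm $p_0$ on $X$ with
\[
\hat q_1(R(h))+\|g(h,0)\|_\infty\le p_0(h)\quad\text{for all }h\in D .
\]
Choose a finite-dimensional subspace $E\subset N$ with $B(E)=B(N)$, and let $c$ be the constant given by Theorem~\ref{known}(c) for $E$, $q$, and $B$.

Let $(x,y)\in\gph F$, $x'\in\dom F$, and $\varepsilon>0$. Then $h=x'-x\in D$, and there is $k\in Y$ such that
\[
(h,k)\in L,\qquad q(k)+\|g(h,k)\|_\infty\le p_0(h)+\varepsilon .
\]
The vector $b=\beta-g(x',y+k)$ satisfies $-b_i\le p_0(h)+\varepsilon$ for all $i$, and
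\[
F(x')=\{y+k+u\mid u\in N,\ B(u)\le b\}.
\]
This set is nonempty, so $B(u)\le b$ is solvable in $E$. Hence it has a solution $u\in E$ with $q(u)\le c(p_0(h)+\varepsilon)$. Letting $\varepsilon\downarrow0$ yields \eqref{Lip} with $p=(1+c)p_0$.

If the description is reduced, then $L=\cone(\gph F-\gph F)$. For $h\in D$ we can therefore find $t>0$ and $x,x'\in\dom F$ with $x'-x=th$. For $y\in F(x)$, the set $F(x')-y$ lies in the coset $R(th)$. So \eqref{Lip} gives $t\hat q(R(h))\le d_q(y,F(x'))\le tp(h)$, and $R$ is continuous.
\epf

When $X$ is metrizable, the assumption of \cite{LNY} thus yields more than was concluded there.

\begin{Corollary}
If $X$ is metrizable and $A_2$ in \eqref{graph} is closed under finite-codimensional subspaces, then $F$ is Lipschitz on its domain.
\end{Corollary}

\pf By Corollary~\ref{uniform} and \eqref{H}, $H=N^\perp$. So $R$ maps bounded sets to weakly bounded sets. It is then continuous by \cite[Theorems~3.18 and~1.32]{Rudin}, and Theorem~\ref{lip} applies.
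\epf

In Fr\'echet spaces the inequalities drop out of the criterion, and the two conclusions of the Bonnans--Shapiro theorem become equivalent.

\begin{Theorem}\label{frechet}
Let $X$ and $Y$ be Fr\'echet spaces, and let $F$ be given by \eqref{graph}, with $\gph F\ne\emptyset$. The following are equivalent:
\begin{description}
\item{\rm (a)} $\dom F$ is a generalized polyhedral convex set.
\item{\rm (b)} $A_1^{-1}(A_2(Y))$ is closed.
\item{\rm (c)} $F$ is Lipschitz on its domain.
\item{\rm (d)} $F$ is inner semicontinuous at some point of its graph.
\end{description}
\end{Theorem}

\pf Theorem~\ref{main} gives (a)$\Rightarrow$(b). Under (b), $D$ and $Y/N$ are Fr\'echet spaces, so $R$ is continuous by the closed graph theorem, and Theorem~\ref{lip} gives (c). Clearly (c) implies (d).

Assume (d), and translate the point in question to $(0,0)$. The subspace $S$ in \eqref{S} lies in $\dom F$, and $\hat q(R(x))\le d_q(0,F(x))$ for $x\in S$. Hence $R$ is continuous on $S$. Let $x_k\in S$ and $x_k\to x$. The sequence $R(x_k)$ is Cauchy, so it converges. As the graph of $R$ is closed, $x\in D$ and $R(x_k)\to R(x)$. Now \eqref{ell} shows that $x\in S$. Thus $S$ is closed, which gives (a) by the last paragraph of the proof of Theorem~\ref{main}.
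\epf

\begin{Remark}{\rm
The implication (b)$\Rightarrow$(a) can also be deduced from \cite[Corollary~3.12]{LNY} by rewriting the equation with $Z=(X\times Y)/L$. In Banach spaces the same device reduces (b)$\Rightarrow$(c) to \cite[Theorem~2.207]{BS}. In general spaces, neither of (a) and (c) implies the other. Example~\ref{ex1} with $a-b\in c_0$ satisfies (a), but its description is reduced and $R$ is discontinuous. If $Y$ is a dense proper subspace of a Banach space $X$, then $F(x)=\{x\}\cap Y$ satisfies (c) but not (a).}
\end{Remark}

We obtain exact rules for the operations studied in \cite[Section~4]{LNY}. For $F$ given by \eqref{graph}, let $F_0$ be the multifunction with graph $L$.

\begin{Corollary}\label{operations}
Let all spaces be Fr\'echet.
\begin{description}
\item{\rm (a)} Let $P\ne\emptyset$ be cut out of a translate $a+M$ of a closed subspace $M\subset Y$ by finitely many closed half-spaces, and let $T\colon Y\to X$. Then $T(P)$ is generalized polyhedral convex if and only if $T(M)$ is closed.
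\item{\rm (b)} Let $F$ and $G$ be generalized polyhedral convex multifunctions such that $G\circ F$ (resp., $F+G$) is defined and has nonempty graph. It is generalized polyhedral convex if and only if $G_0\circ F_0$ (resp., $F_0+G_0$) has closed graph.
\end{description}
\end{Corollary}

\pf The multifunction $x\mapsto P\cap T^{-1}(x)$ has the form \eqref{graph} with the equation $(T(y)-x,\,y+M)=(0,\,a+M)$. Its domain is $T(P)$ and $D=T(M)$, so (a) follows from Theorem~\ref{frechet}. For (b), apply (a) to $\{(x,y,w)\mid y\in F(x),\,w\in G(y)\}$ with $T(x,y,w)=(x,w)$, and to $\{(x,y,w)\mid y\in F(x),\,w\in G(x)\}$ with $T(x,y,w)=(x,y+w)$.
\epf

\section{Characterizations of Generalized Polyhedral Convex Sets}

We now ask whether the preceding conclusions can hold for other closed convex sets. No assumption is made on their interiors or affine hulls.

For points $a,b$ of a convex set $C$, write $b\preceq a$ if $a=\lambda b+(1-\lambda)c$ for some $c\in C$ and $\lambda\in(0,1]$. This relation is transitive. If $C$ is a cone, it means that $ta-b\in C$ for some $t>0$. We will also use the fact that any sequence in a Fr\'echet space becomes the sequence of terms of a convergent series after multiplication by sufficiently small positive numbers.

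\begin{Theorem}\label{ww}
A nonempty closed convex subset $C$ of a Fr\'echet space $X$ is generalized polyhedral convex if and only if, for every $v\in X$, the multifunction
\[
\Phi_v\colon X\rightrightarrows\R,\qquad\Phi_v(x)=\{t\in\R\mid x+tv\in C\},
\]
is Lipschitz on its domain $C+\R v$.
\end{Theorem}

\pf If $C$ is cut out of a translate of a closed subspace $M$ by finitely many closed half-spaces, then $\Phi_v$ has the form \eqref{graph} with $D=M+\R v$. This subspace is closed, so Theorem~\ref{frechet} applies.

Conversely, suppose that for each $v$ there is a continuous seminorm $p_v$ with
\begin{equation}\label{pv}
\operatorname{dist}(t,\Phi_v(x'))\le p_v(x'-x)\quad\text{whenever }t\in\Phi_v(x),\ x'\in C+\R v .
\end{equation}
For $x'\in C$, the set $\Phi_v(x')$ is a closed interval containing $0$. Taking $t=1$ therefore gives
\begin{equation}\label{half}
x+v\in C,\quad x'\in C,\quad p_v(x'-x)\le\tfrac12\quad\Longrightarrow\quad x'+\tfrac12v\in C .
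\end{equation}

\smallskip
\noindent\emph{Step 1. There is $a\in C$ with $b\preceq a$ for all $b\in C$.}
Suppose not, and translate $C$ so that $x_0=0\in C$. Choose $x_{n+1}\in C$ inductively with
\[
x_{n+1}\not\preceq a_n,\qquad\text{where } a_n=\frac{x_0+\cdots+x_n}{n+1}.
\]
Note that $b\preceq a_n$ for every $b\in\conv\{x_0,\ldots,x_n\}$. Choose $\lambda_n\in(0,2^{-n}]$ so that $x=\sum_{n\ge1}\lambda_nx_n$ converges, and let $s_n$ be the partial sums. Since $C$ is closed, convex, and contains $0$, the points $s_n$, $x$, and $(x-\lambda_nx_n)/(1-\lambda_n)$ lie in $C$. In particular, $x_n\preceq x$ for all $n\ge1$. By \eqref{half} with $v=-x$ and $x'=s_n$, we have $s_n-\frac12x\in C$ for large $n$. As $\frac23s_n=\frac13x+\frac23(s_n-\frac12x)$, we reach the contradiction
\[
x_{n+1}\preceq x\preceq\tfrac23s_n\preceq a_n .
\]

Translate $C$ so that $a=0$. For every $b\in C$ there is now $\delta>0$ with $-\delta b\in C$, so $E=\cone C$ is a linear subspace.

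\smallskip
\noindent\emph{Step 2. The subspace $E$ is closed, and $C$ is a neighborhood of $0$ in $E$.}
Let $U_1\supset U_2\supset\cdots$ be a base of open, convex, symmetric neighborhoods of $0$ in $X$. The sets
\[
C_n=\{v\in C\mid (C\cap U_n)+\tfrac12v\subset C\}
\]
are closed, convex, and increasing. They cover $C$, by \eqref{half} with $x=0$. Baire's theorem gives $v_0\in C$ such that $C\cap(v_0+U_n)\subset C_n$ for all large $n$. Take $\delta>0$ with $-\delta v_0\in C$, and fix such an $n$ for which also $-\delta v_0\in C_n$. Choose $\theta\in(0,\frac12]$ with $\theta v_0\in\frac12U_n$.

Let $x\in C\cap U_n$. Then $(1-\theta)v_0+\theta x\in C\cap(v_0+U_n)\subset C_n$. A convex combination of this point with $-\delta v_0$ cancels $v_0$ and gives $\varepsilon x\in C_n$, where $\varepsilon=\theta\delta/(1-\theta+\delta)$. By the definition of $C_n$,
\begin{equation}\label{dilate}
(1+\tfrac\varepsilon2)\,x\in C\quad\text{for all }x\in C\cap U_n .
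\end{equation}
For $x\in E\cap U_n$, the largest $t\in[0,1]$ with $tx\in C$ is positive, and \eqref{dilate} applied to $tx$ forces $t=1$. Thus $E\cap U_n\subset C$. Since $U_n$ is open and $C$ is closed, $\overline E\cap U_n\subset C\subset E$, which proves the claim.

Continuous linear functionals on $E$ extend to $X$. So we may replace $X$ by $E$ and assume that $0\in\inte C$. The polar $C^\circ=\{f\in X^*\mid f\le1\text{ on }C\}$ is then weak$^*$ compact.

\smallskip
\noindent\emph{Step 3. Every extreme point $f$ of $C^\circ$ satisfies, for every $v\in X$,}
\begin{equation}\label{gap}
f(v)=0\qquad\text{or}\qquad|f(x)|\le|f(v)|\,p_v(x)\ \text{ for all }x\in X .
\end{equation}
Fix $v$, and let $M_v$ be the set of all $f\in C^\circ$ satisfying \eqref{gap}. It is weak$^*$ compact and contains $0$. It suffices to find, for each $u\notin C$, some $f\in M_v$ with $f(u)\ge1$. Indeed, if $x\notin C$, then $sx\notin C$ for some $s\in(0,1)$, so $f(x)>1$ for some $f\in M_v$. The bipolar theorem then shows that $C^\circ$ is the weak$^*$ closed convex hull of $M_v$. By Milman's theorem \cite[Theorem~3.25]{Rudin}, $M_v$ contains all extreme points of $C^\circ$.

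Let $u\notin C$ and put $\Omega=C+\R v$. If $u\notin\inte\Omega$, separation gives $f\in X^*$ with $f(u)=1$ and $f\le1$ on $\Omega$. Then $f(v)=0$, so $f\in M_v$.

If $u\in\inte\Omega$, then $\Phi_v(u)$ is a nonempty closed interval missing $0$. Since \eqref{pv} holds for $-v$ with the same seminorm, we may assume that $\sup\Phi_v(u)<0$. By \eqref{pv}, the concave function $\psi(x)=\sup\Phi_v(x)$ is finite on $\Omega$, and $|\psi(x)-\psi(x')|\le p_v(x-x')$ there. Moreover, $\psi\ge0$ on $C$ and $\psi(0)>0>\psi(u)$. At the interior point $u$, the function $\psi$ has a supergradient $\xi\in X^*$:
\[
\psi(x)\le\psi(u)+\xi(x-u)\quad\text{for all }x\in\Omega .
\]
The Lipschitz estimate gives $|\xi|\le p_v$, and the identity $\psi(u+tv)=\psi(u)-t$ gives $\xi(v)=-1$. Put $\alpha=\psi(u)-\xi(u)$, so that $\alpha\ge\psi(0)>0$, and let $f=-\xi/\alpha$. On $C$ we have $0\le\psi\le\alpha+\xi$, so $f\in C^\circ$. Also $|f|\le p_v/\alpha=f(v)p_v$, so $f\in M_v$. Finally, $f(u)=1-\psi(u)/\alpha>1$.

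\smallskip
\noindent\emph{Step 4. The set $C^\circ$ has finitely many extreme points.}
Suppose not. A line contains at most two extreme points, so there is a sequence $(f_k)$ of pairwise linearly independent ones. By Baire's theorem, some $w\in X$ lies outside all the kernels $\ker f_k$. The functionals $h_k=f_k/f_k(w)$ are distinct and satisfy \eqref{gap} for every $v$. In particular, $|h_k|\le p_w$. By the Banach--Alaoglu theorem, $(h_k)$ has a weak$^*$ cluster point $h$, and $h(w)=1$. After deleting at most one term, we have $h_k\ne h$ for all $k$. As $h_k(w)=h(w)=1$, no $h_k$ vanishes identically on $\ker h$. Baire's theorem in $\ker h$ gives $v\in\ker h$ with $h_k(v)\neq0$ for all $k$. Then \eqref{gap} yields
\[
1=h_k(w)\le|h_k(v)|\,p_v(w)\quad\text{for all }k .
\]
This is impossible, because $h(v)=0$ is a cluster point of $(h_k(v))$.

By the Krein--Milman and bipolar theorems, $C$ is the intersection of the finitely many half-spaces $\{f\le1\}$, where $f$ is an extreme point of $C^\circ$.
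\epf

For cones, closedness of domains already suffices. The following lemma will be applied both to a cone and to its dual.

\begin{Lemma}\label{chain}
Let $Q$ be a closed convex cone and $E$ a closed subspace of a Fr\'echet space. Suppose that $x\in Q\cap E$ and $E\subset Q+\R x$. Then $x$ is interior to $Q\cap E$ in $E$. If, in addition, $x=\sum_nx_n$ with $x_n\in Q\cap E$, then $x_{n+1}\preceq x_1+\cdots+x_n$ in $Q$ for all large $n$.
\end{Lemma}

\pf The closed sets $(Q\cap E)-kx$, $k=1,2,\ldots$, cover $E$. By Baire's theorem, $Q\cap E$ has an interior point $e$ in $E$. For some $k\ge1$ we have $kx-e\in Q\cap E$. Hence $kx=e+(kx-e)$ is interior, and so is $x$. For large $n$ the partial sum $s_n=x_1+\cdots+x_n$ is then interior as well, so $s_n-\varepsilon x_{n+1}\in Q$ for some $\varepsilon>0$.
\epf

\begin{Theorem}\label{mirkil}
A nonempty closed convex cone $K$ in a Fr\'echet space $X$ is generalized polyhedral convex if and only if both of the following conditions hold:
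\begin{description}
\item{\rm (i)} $K+\R v$ is closed for every $v\in K$.
\item{\rm (ii)} $T(K)$ is closed for every $T\colon X\to\R^2$.
\end{description}
\end{Theorem}

\pf If $K$ is generalized polyhedral convex, then $K+\R v=\dom\Phi_v$ is closed for every $v\in X$ by Theorems~\ref{ww} and~\ref{frechet}, and (ii) follows from Corollary~\ref{operations}(a).

Conversely, assume (i) and (ii). For $a\in K$, the set
\[
E_a=(K+\R a)\cap\big(-(K+\R a)\big)
\]
is a closed subspace containing $a$ and $E_0=K\cap(-K)$. For $a,b\in K$, the definitions give
\begin{equation}\label{order}
b\preceq a\iff b\in E_a\iff E_b\subset E_a .
\end{equation}

\smallskip
\noindent\emph{Step 1. There is no infinite chain $E_{a_1}\subsetneq E_{a_2}\subsetneq\cdots$.}
Given such a chain, rescale the $a_n$ by positive numbers so that $a=\sum_na_n$ converges. Since $a-a_n\in K$, all the $a_n$ lie in $E_a$. Lemma~\ref{chain} with $Q=K$ and $E=E_a$ gives, for large $n$,
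\[
a_{n+1}\preceq a_1+\cdots+a_n\preceq a_n ,
\]
where the second relation holds because $a_1+\cdots+a_n\in E_{a_n}$. This contradicts \eqref{order}.

Consequently, some $E_e$ with $e\in K$ is maximal. For $b\in K$, the subspace $E_{e+b}$ contains both $E_e$ and $b$. Hence $K\subset E_e$. By the Hahn--Banach theorem, we may replace $X$ by $E_e$. Then $e\in\inte K$ by Lemma~\ref{chain}.

\smallskip
\noindent\emph{Step 2. There is no infinite chain $E_{a_1}\supsetneq E_{a_2}\supsetneq\cdots$.}
The set $U=(K-e)\cap(e-K)$ is a neighborhood of $0$. The linear functionals bounded on $U$ form a Banach space $W\subset X^*$ with the norm $\|f\|=\sup_U|f|$, and evaluation at any point of $X$ is continuous on $W$. Every $f$ in $K^+=\{f\in X^*\mid f\ge0\text{ on }K\}$ satisfies $\|f\|\le f(e)$. Thus $K^+$ is a closed convex cone in $W$.

Suppose that such a chain exists. By \eqref{order}, $-a_n$ lies outside the closed convex cone $K+\R a_{n+1}$. Separation gives $f_n\in K^+$ with $f_n(a_{n+1})=0<f_n(a_n)$, and we may take $\|f_n\|\le2^{-n}$. For $k>n$ we have $a_k\preceq a_{n+1}$, so
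\begin{equation}\label{triangular}
f_n(a_k)=0\quad\text{for all }k>n .
\end{equation}
Let $f=\sum_nf_n$, and let $E$ be the closed span of the $f_n$ in $W$. Each $f_n$, and hence each $h\in E$, vanishes on $K\cap\ker f$. So, for $h\in E$, the convex cone
\[
\{(f(x),h(x))\mid x\in K\}\subset\R^2
\]
does not contain $(0,-1)$. This cone is closed by (ii). Separation gives $\alpha\in\R$ and $\gamma>0$ with $\alpha f+\gamma h\in K^+$. Therefore $E\subset K^++\R f$. By Lemma~\ref{chain}, $t(f_1+\cdots+f_n)-f_{n+1}\in K^+$ for some $n$ and some $t>0$. Evaluating at $a_{n+1}$ and using \eqref{triangular}, we get $f_{n+1}(a_{n+1})\le0$, a contradiction.

\smallskip
\noindent\emph{Step 3. The subspace $E_0$ has finite codimension.}
Since $E_e=X$, Step~2 allows us to choose $E_a$ minimal among those subspaces of this form that have finite codimension. Suppose that $E_a\ne E_0$. By Step~1, we can choose $E_b$ maximal among those properly contained in $E_a$. We will show that $E_a=E_b+\R a$, which contradicts the minimality of $E_a$.

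Let $x\in E_a$. The set $\{t\in\R\mid x+ta\in K+\R b\}$ is nonempty, and it is closed by (i). It is bounded below, since otherwise (i) would give $-a\in K+\R b$, that is, $a\in E_b$. Let $\tau$ be its least element. Choose $s$ with $x+\tau a+sb\in K$, and put
\[
c=x+\tau a+(s+1)b\in K\cap E_a .
\]
Then $b\preceq c$, so $E_b\subset E_c\subset E_a$. If $E_c=E_a$, then $c-\varepsilon a\in K$ for some $\varepsilon>0$, contrary to the choice of $\tau$. Hence $E_c=E_b$. Thus $c\in E_b$ and $x\in E_b+\R a$, as required.

\smallskip
Finally, let $\pi\colon X\to X/E_0$ be the quotient mapping. Since $K=\pi^{-1}(\pi(K))$, the cone $\pi(K)$ is closed in the finite-dimensional space $X/E_0$. It inherits (ii), so it is polyhedral by Theorem~\ref{known}(d). Hence $K$ is cut out of $E_e$ by finitely many closed half-spaces.
\epf

The next corollary says that the domain theorem cannot be extended to any other conic constraint.

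\begin{Corollary}\label{maximal}
Let $K$ be a nonempty closed convex cone in a Fr\'echet space $Y$, and let $M$ be its closed span. Then $K$ is generalized polyhedral convex if and only if the multifunction
\[
x\mapsto\{y\in K\mid A_1(x)+A_2(y)=z\}
\]
has closed domain for all Fr\'echet spaces $X$, $Z$ and all $A_1$, $A_2$, $z$ such that $A_2(M)$ is closed.
\end{Corollary}

\pf If $K$ is generalized polyhedral convex, it is cut out of $M$ by finitely many closed half-spaces. The multifunction then has the form \eqref{graph} with $D=A_1^{-1}(A_2(M))$, and Theorem~\ref{frechet} applies whenever the graph is nonempty. Conversely, take $X=Z$, $A_1=-I$, and $z=0$, so that the domain is $A_2(K)$. The quotient mappings $A_2\colon Y\to Y/\R v$ with $v\in K$ give condition (i) of Theorem~\ref{mirkil}, and the mappings $A_2\colon Y\to\R^2$ give (ii).
\epf

Mirkil's theorem uses only (ii), which raises a last question: \emph{Can either condition in Theorem~\ref{mirkil}, or the completeness of $X$, be omitted?} The examples below show that none of them can. Each cone in them is infinite-dimensional and contains no line. Such a set is not generalized polyhedral convex, since finitely many linear functionals on an infinite-dimensional space have a nontrivial common kernel.

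\begin{Example}{\rm
In the Hilbert space $\R\times\ell_2$, consider the closed convex cones
\[
K_1=\{(t,x)\mid \pm x_n\le t\text{ for all }n\},\qquad K_2=\Big\{(t,x)\;\Big|\;\sum_nn|x_n|\le t\Big\}.
\]
At a nonzero $v\in K_1$, only finitely many constraints are active, and the others have a uniform positive slack. Hence $K_1+\R v$ is the closed cone defined by the active constraints, and $K_1$ satisfies (i).

Now let $T(t,x)=tu+T_0(x)$ map into $\R^2$, and put $w_n=T_0(e_n)/n$, where the $e_n$ are the unit vectors. For large $k$, the set $\conv\{\pm w_1,\ldots,\pm w_k\}$ is a neighborhood of $0$ in the span of all the $w_n$. Since $w_n\to0$, the set $P=\conv\{\pm w_n\mid n\ge1\}$ is a polytope. Thus $T(K_2)=\cone(u+P)$ is finitely generated, and $K_2$ satisfies (ii).}
\end{Example}

\begin{Example}{\rm
Let $X$ be the space of finitely supported sequences with the metrizable topology of coordinatewise convergence, and let $K$ be its cone of nonnegative sequences. If $v$ is supported in the first $k$ coordinates, then $x\in K+\R v$ exactly when $(x_1,\ldots,x_k)\in\R^k_++\R(v_1,\ldots,v_k)$ and $x_n\ge0$ for $n>k$. So $K+\R v$ is closed. On this set, the finite endpoints of $\Phi_v(x)$ are maxima or minima of finitely many ratios $-x_n/v_n$, so $\Phi_v$ is Lipschitz. Every $T\colon X\to\R^2$ depends on finitely many coordinates, so $T(K)$ is finitely generated. Hence both Theorem~\ref{ww} and Theorem~\ref{mirkil} fail without completeness.}
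\end{Example}

\begin{thebibliography}{99}

\bibitem{BH} Banakh, T., Hetman, I.: A ``hidden'' characterization of polyhedral convex sets. arXiv:1106.2227 (2011)

\bibitem{BS} Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)

\bibitem{FLP} Fonf, V.P., Lindenstrauss, J., Phelps, R.R.: Infinite dimensional convexity. In: Handbook of the Geometry of Banach Spaces, Vol.~I, pp.~599--670. North-Holland, Amsterdam (2001)

\bibitem{FV} Fonf, V.P., Vesel\'y, L.: Infinite-dimensional polyhedrality. Canad. J. Math. {\bf 56}, 472--494 (2004)

\bibitem{Hoffman} Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Research Nat. Bur. Standards {\bf 49}, 263--265 (1952)

\bibitem{Ioffe} Ioffe, A.D.: Regular points of Lipschitz functions. Trans. Amer. Math. Soc. {\bf 251}, 61--69 (1979)

\bibitem{Klee} Klee, V.: Some characterizations of convex polyhedra. Acta Math. {\bf 102}, 79--107 (1959)

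\bibitem{LTY} Lim, Y., Tuan, H.N., Yen, N.D.: Local error bounds for affine variational inequalities on Hilbert spaces. arXiv:2304.08884 (2023)

\bibitem{Lind} Lindenstrauss, J.: Notes on Klee's paper ``Polyhedral sections of convex bodies''. Israel J. Math. {\bf 4}, 235--242 (1966)

\bibitem{LMN} Long, V.S.T., Mordukhovich, B.S., Nam, N.M.: Generalized relative interiors and generalized convexity in infinite dimensions. arXiv:2307.15869 (2023)

\bibitem{LNY} Luan, N.N., Nam, N.M., Yen, N.D.: Properties of generalized polyhedral convex multifunctions. arXiv:2303.10520 (2023)

\bibitem{LYY} Luan, N.N., Yao, J.-C., Yen, N.D.: On some generalized polyhedral convex constructions. Numer. Funct. Anal. Optim. {\bf 39}, 537--570 (2018)

\bibitem{Mirkil} Mirkil, H.: New characterizations of polyhedral cones. Canad. J. Math. {\bf 9}, 1--4 (1957)

\bibitem{Rudin} Rudin, W.: Functional Analysis, 2nd edn. McGraw-Hill, New York (1991)

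\bibitem{WW} Walkup, D.W., Wets, R.J.-B.: A Lipschitzian characterization of convex polyhedra. Proc. Amer. Math. Soc. {\bf 23}, 167--173 (1969)

\end{thebibliography}

\end{document}
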